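# Fourth-Order Reverse Error of the Dimensionality-Varying Diffusion Process for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimensionality-varying diffusion process (DVDP) discards attenuated components of a signal and, during generation, replaces them with pure noise. Zhang et al. bounded the Jensen–Shannon divergence (JSD) caused by one replacement to first order in the signal-to-noise amplitude $\varepsilon$ of the discarded component. Standard diffusion theory gives second order, which is exact at the moment of replacement. We show that the error in the generated sample is of fourth order. Concretely, let $S$ be the discarded signal energy in units of the noise variance, summed over all replacements. For every data distribution, the output JSD is at most an absolute constant times $\mathcal L+\mathbb E\min(S,1)^2$, where $\mathcal L$ is the error of the learned transitions. The constant is independent of the dimension and the number of replacements, and the second term is optimal up to a constant for every law of $S$. With exact transitions we also obtain the total variation bound $\mathbb ES/4$, with the best constant. Under the original assumptions, the worst-case output JSD is asymptotically $\varepsilon^4d^2/32$.

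## 1. Introduction

A diffusion model [2] generates data by undoing a gradual noising process. Fine image details disappear early in that process, so much of the generation can be run at low resolution. DVDP, introduced by Zhang et al. [1], does this by splitting the signal into orthogonal components and deleting them one at a time at *dimensionality turning points*. The sampler fills each deleted component with Gaussian noise.

This step is inexact, because the deleted component still contains some signal. The main theorem of [1] bounds the resulting JSD by a dimension-dependent multiple of $\varepsilon$. It treats bounded data and one turning point with an exact input, and it measures the error immediately after the step. The error of the final sample is left undetermined.

In this work, we determine that error. The usual argument says only that later transitions cannot increase a divergence. We instead study the density of the generated law with respect to the data law. This density is a Gaussian average of an inverse likelihood ratio, and its first-order fluctuation averages out. We bound it from below pointwise, and from above outside an event controlled by a stopping argument. Neither step needs a functional inequality or a tail assumption.

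The table compares the guarantees for $\|x_0\|\le\sqrt d$, one turning point and otherwise exact transitions.

| Analysis | Output JSD | $\varepsilon\sqrt d$ sufficient for JSD $\le\delta$ |
|---|---|---|
| Zhang et al. [1] | bound exceeds $1.2\,\varepsilon\sqrt d$ | at best of order $\delta$ |
| Data processing, Eq. (5) | $O(\varepsilon^2d)$ | order $\delta^{1/2}$ |
| This work | $\varepsilon^4d^2/32+O(\varepsilon^6d^3)$, attained | order $\delta^{1/4}$, also necessary |

## 2. Related Work

**Varying dimensionality.** Subspace diffusion [3] projects an isotropic diffusion onto smaller subspaces and selects the projection times with a Fisher divergence. DVDP [1] adds componentwise attenuation. Xiao et al. [4] derive resolution schedules from a Gaussian spectral model. These criteria concern the moment of transition.

**Initialization error.** Starting a sampler from a Gaussian prior is the special case in which the whole state is replaced. For general data this error is normally handled by data processing [5, 6, 7], which gives order $\varepsilon^2$ in KL divergence and $\varepsilon$ in total variation. Pidstrigach [5] also shows that the exact-score output and the data law are equivalent measures.

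**Forgetting in the reverse process.** Reverse dynamics contract errors under additional assumptions. These include a log-Sobolev inequality [8, 9], regularity of the learned score [9], and a smooth dissipative data score [10]. Gaussian data allow explicit formulas [11]. Relative Fisher information contracts for general data, but does not control mode weights [12].

**Discussion with exponent doubling.** The closest result we know is that of Vu and Rebentrost [13, Cor. 2]. For Brownian motion on complex projective space, they show that the output error decays with twice the data-processing exponent. They start from the standard Bayes formula for the output density, as we do. Their result is a long-time expansion for one initialization on a fixed compact space. The doubling phenomenon is therefore known. Our contribution is a non-asymptotic, dimension-free and optimal form of it for arbitrary data in $\mathbb R^d$, any number of replacements and learned transitions.

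## 3. Background

Logarithms are natural. For probability measures $\alpha,\beta$, put
$$\mathrm{JSD}(\alpha,\beta)=\tfrac12\mathrm{KL}\big(\alpha\|\tfrac{\alpha+\beta}2\big)+\tfrac12\mathrm{KL}\big(\beta\|\tfrac{\alpha+\beta}2\big),$$
$$\mathrm{TV}(\alpha,\beta)=\int(d\alpha-d\beta)_+,\qquad H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2 .$$
These divergences and KL are jointly convex, weakly lower semicontinuous, and non-increasing under Markov kernels. Both $H$ and $\sqrt{\mathrm{JSD}}$ are metrics (for the latter see [14]). We use the standard inequalities
$$\mathrm{TV}^2\le2\,\mathrm{JSD}\le H^2\le\min(\mathrm{KL},2\,\mathrm{TV}),\qquad 2\,\mathrm{TV}^2\le\mathrm{KL}.\tag{1}$$
Since $d\beta\le2\,d\alpha+2(\sqrt{d\alpha}-\sqrt{d\beta})^2$, we also have
$$\mathbb E_\beta F\le2\,\mathbb E_\alpha F+2H^2(\alpha,\beta)\qquad\text{for }0\le F\le1.\tag{2}$$

Let $\xi$ be the JSD between the forward state at a turning point and its reconstruction from the exact downsampled state. For $\|x_0\|\le\sqrt d$, Theorem 1 of [1] states that
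$$\xi\le\frac{\sqrt2}{2}e^{-1/2}\sqrt d\left(2\sqrt2+\frac{V_d(r)}{(2\pi)^{d/2}}\right)\varepsilon.\tag{3}$$
Here $V_d(r)$ is the volume of the ball of radius $r$, and $r$ is $2\sqrt d$ times the largest signal-to-noise amplitude among the components present.

## 4. Generation Error of DVDP

We describe the forward process (Sec. 4.1) and its approximate reversal (Sec. 4.2), state the bounds (Sec. 4.3), and apply them to related samplers (Sec. 4.4).

### 4.1. Forward Process

Write $\mathbb R^d=E_0\oplus\dots\oplus E_K$ as an orthogonal sum of nonzero subspaces, and decompose $x_0\sim q_0$ as $\sum_iv_i$. Fix times $0=T_0<T_1<\dots<T_{K+1}=T$. Component $i$ evolves by
$$u_{i,0}=v_i,\qquad u_{i,t}=\lambda_{i,t}u_{i,t-1}+\sigma_{i,t}n_{i,t},\qquad1\le t\le T_{i+1}.$$
The coefficients are positive. The $n_{i,t}$ are standard Gaussians in $E_i$, independent of each other and of $x_0$. Given $x_0$, the vector $u_{i,t}$ is Gaussian with mean $\bar\lambda_{i,t}v_i$ and variance $\bar\sigma_{i,t}^2$ per coordinate.

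For $T_k\le t\le T_{k+1}$, the state is $x^k_t=(u_{k,t},\dots,u_{K,t})$. The step $x^i_{T_{i+1}}\to x^{i+1}_{T_{i+1}}$ deletes component $i$. This is the Markov chain of [1] in orthonormal coordinates, except that we add a last deletion at time $T$, which leaves an empty state.

**Notation list.** For $0\le i\le K$:

- $\varepsilon_i=\bar\lambda_{i,T_{i+1}}/\bar\sigma_{i,T_{i+1}}$ is the amplitude at deletion, and $W_i=\varepsilon_iv_i$.
- $Y_i=x^{i+1}_{T_{i+1}}$ is the retained state.
- $Z_i=u_{i,T_{i+1}}/\bar\sigma_{i,T_{i+1}}=W_i+N_i$ is the normalized deleted component, where $N_i$ is standard Gaussian.
- $Q$ is the law of the whole forward path. Unmarked expectations of path variables are under $Q$.
- $\varphi$ is the standard Gaussian density.
- $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute, and may change between occurrences.

### 4.2. Reverse Process

**Reverse transition.** Fix $I\subseteq\{0,\dots,K\}$. For $i\in I$, deletion $i$ is reversed by keeping $Y_i$ and drawing a fresh standard Gaussian $Z_i$. We call this an *injection*. The setting of (3) is $I=\{k-1\}$ with $1\le k\le K$. The complete sampler, with a centered Gaussian prior of variance $\bar\sigma_{K,T}^2$, is $I=\{0,\dots,K\}$. The discarded energy is
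$$S=S(x_0)=\sum_{i\in I}\varepsilon_i^2\|v_i\|^2.\tag{4}$$

Let $P$ be the path law when every other transition uses the exact reverse kernel of $Q$. Let $\hat P$ be the path law when those transitions use arbitrary Markov kernels $p_\theta$. The corresponding laws of the output $x_0$ are $p_0$ and $\hat p_0$.

**Loss function.** Summing over the reverse transitions $x'\to x$ other than injections, define
$$\mathcal L=\sum\mathbb E\,\mathrm{KL}\big(q(\cdot\mid x')\,\|\,p_\theta(\cdot\mid x')\big).$$
This is the usual excess variational loss, evaluated on forward samples. It includes both estimation and discretization error. The chain rule and convexity give the standard bound
$$\mathrm{KL}(q_0\|\hat p_0)\le\mathrm{KL}(Q\|\hat P)\le\mathcal L+\tfrac12\mathbb ES.\tag{5}$$

### 4.3. Error Analysis

Suppose that a signal with prior $\mu$ is sampled from its posterior, but the observation supplied is pure noise. The next proposition controls the density $h_\mu$ of the result with respect to $\mu$ (proof in Appendix A.1).

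**Proposition 1.** *Let $\mu$ be a probability measure on a Euclidean space, and put*
$$\ell_\mu(z)=\int e^{\langle w,z\rangle-\|w\|^2/2}\mu(dw),\qquad h_\mu(w)=\int\frac{\varphi(z-w)}{\ell_\mu(z)}\,dz,\qquad\psi_\mu(\eta)=\log\int e^{\langle\eta,w\rangle}\mu(dw).$$
*Then $\int h_\mu\,d\mu=1$, and for all $w,\eta$,*
$$h_\mu(w)\ge\exp\big(-\tfrac14\|w-\eta\|^2-\psi_\mu(\eta)\big).\tag{6}$$
*In particular, $h_\mu(w)\ge e^{-\|w\|^2/4}$. If $\mu$ has mean $m$ and second moment $s<\infty$, then*
$$\ell_\mu(z)\ge e^{\langle m,z\rangle-s/2},\qquad h_\mu(w)\le e^{(\|w\|^2+3s)/2}.\tag{7}$$

We first settle the quantity in (3). This needs only the standard convexity argument (Appendix A.2). Let $J(s)=\mathrm{JSD}(\mathcal N(0,1),\mathcal N(\sqrt s,1))$.

**Theorem 1 (Turning Point Error).** *For $I=\{k-1\}$ and any data law,*
$$\xi\le\mathbb EJ(S),\qquad\text{where}\qquad c\min(s,1)\le J(s)\le\min(s/8,\log2).$$
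*The maximum of $\xi$ over data with $\|x_0\|\le\sqrt d$ equals $J(\varepsilon_{k-1}^2d)$.*

Since $\min(s/8,\log 2)\le0.3\sqrt s$, this implies (3) and removes its volume factor. It also shows that the worst-case error at the turning point is no smaller than second order. Our main theorem goes beyond that order at the output (Appendices A.3 and A.4).

**Theorem 2 (Generation Error).** *The following hold for every dimension, every $K$ and $I$, every schedule, every data law and all kernels $p_\theta$.*

*(a) The learned sampler satisfies*
$$2\,\mathrm{JSD}(q_0,\hat p_0)\le H^2(q_0,\hat p_0)\le C\Big(\mathcal L+\mathbb E\big[\min(S,1)^2\big]\Big).$$

*(b) The sampler with exact transitions satisfies $\mathrm{KL}(q_0\|p_0)\le C\,\mathbb E\min(S,S^2)$.*

*(c) For $q_0$-almost every $x$, we have $\dfrac{dp_0}{dq_0}(x)\ge e^{-S(x)/4}$. Hence*
$$\mathrm{TV}(q_0,p_0)\le\mathbb E\big[1-e^{-S/4}\big]\le\tfrac14\mathbb ES.$$

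*(d) If $\mathcal L$ and $\mathbb ES$ are finite, then*
$$\mathrm{TV}(q_0,\hat p_0)\le\sqrt{\mathcal L/2}+2\sqrt{\mathcal L\,\mathbb ES}+\tfrac34\mathbb ES.$$

With $\varepsilon=\max_{i\in I}\varepsilon_i$, we have $S\le\varepsilon^2\|x_0\|^2$. Part (a) therefore gives
$$\mathrm{JSD}(q_0,\hat p_0)\le C\big(\mathcal L+\varepsilon^4\,\mathbb E\|x_0\|^4\big)$$
for any number of turning points. With only a finite second moment, dominated convergence shows that the second term in (a) is still $o(\varepsilon^2)$. Part (c) limits the loss of rare modes: any set on which $S\le s$ keeps at least a fraction $e^{-s/4}$ of its probability.

The constant that our proof gives in (a) and (b) is large. For bounded data we obtain the sharp leading constant (Appendix A.5).

**Theorem 3 (Bounded Data).** *If $\|v_i\|\le b_i$ almost surely for $i\in I$, and $A=\sum_{i\in I}\varepsilon_i^2b_i^2$, then*
$$\mathrm{JSD}(q_0,p_0)\le\frac{A^2}{32}+CA^3.$$

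### 4.4. Comparison with Subspace Diffusion and DDPM

Subspace diffusion [3] injects normalized noise of variance $1+\delta_i$, where $\delta_i=\mathbb E\|W_i\|^2/\dim E_i$. Consider this sampler without its Langevin corrections. By the chain rule, its path law has KL divergence at most $\sum_{i\in I}\delta_i^2\dim E_i/4\le(\mathbb ES)^2/4$ from $\hat P$. Theorem 2(a) and the triangle inequality for $H$ bound its output JSD by $C(\mathcal L+\mathbb ES^2)$. Both samplers thus have fourth-order guarantees, and attenuation serves to make $S$ small earlier.

DDPM [2] is the case $K=0$, with $\varepsilon_0^2=\bar\alpha_T/(1-\bar\alpha_T)$. Its prior has variance $1$ where ours has $1-\bar\alpha_T$. For $\bar\alpha_T\le1/2$, the KL divergence of our prior from that one is at most $d\bar\alpha_T^2/2$. The output JSD of DDPM is therefore at most
$$C\big(\mathcal L+\bar\alpha_T^2(d+\mathbb E\|x_0\|^4)\big),$$
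whereas the initialization term obtained by data processing is linear in $\bar\alpha_T$.

## 5. Extremal Examples

Matching lower bounds already occur with a single turning point (Appendix A.6).

**Theorem 4 (Optimality).** *Fix any schedule, and let $I=\{i\}$ with $i<K$.*

*(a) For every probability measure $\nu$ on $[0,\infty)$,*
$$c\int\min(s,1)^2\,\nu(ds)\le\sup_{q_0:\ S\sim\nu}\mathrm{JSD}(q_0,p_0)\le C\int\min(s,1)^2\,\nu(ds).$$

*(b) With $A=\varepsilon_i^2d\le1$,*
$$\sup_{q_0:\ \|x_0\|\le\sqrt d}\mathrm{JSD}(q_0,p_0)=\frac{A^2}{32}+O(A^3).$$

*(c) The constant $1/4$ in Theorem 2(c) cannot be decreased, either in the density bound or in the total variation bound.*

## 6. Conclusion

For the data class of [1], one turning point has worst-case JSD exactly $J(\varepsilon^2d)$. The exact reverse process reduces this to $\varepsilon^4d^2/32$ to leading order. The fourth-order guarantee extends to learned transitions and any number of turning points, and Theorem 2(a) gives its optimal form for arbitrary tails. The gain relies on stochastic sampling: an invertible deterministic map preserves JSD, so it cannot reduce the error made at a turning point.

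# Appendix

## A. Proofs and Derivations

### A.1. Proof of Proposition 1

Write $\varphi_a=\varphi(\cdot-a)$ and $f=\ell_\mu\varphi=\int\varphi_w\,\mu(dw)$. Then $h_\mu(w)=\int\varphi\varphi_w/f$, so $\int h_\mu\,d\mu=\int\varphi=1$.

Put $a=(w-\eta)/2$. Completing squares gives
$$\varphi\varphi_w=e^{-\langle a,w-a\rangle}\varphi_a\varphi_{w-a},\qquad\int\frac{\varphi_{w-a}\varphi_{w'}}{\varphi_a}=e^{\langle\eta,w'-a\rangle}.$$
Apply Jensen's inequality to $t\mapsto1/t$ under the density $\varphi_{w-a}$:
$$h_\mu(w)\ge e^{-\langle a,w-a\rangle}\Big(\int\varphi_{w-a}\frac f{\varphi_a}\Big)^{-1}=e^{-\langle a,w-a-\eta\rangle-\psi_\mu(\eta)}=e^{-\|a\|^2-\psi_\mu(\eta)}.$$
This is (6). The particular case is $\eta=0$.

The first inequality in (7) is Jensen's inequality under $\mu$. Integrating its reciprocal against $\varphi_w$ gives
$$h_\mu(w)\le\exp\big(-\langle m,w\rangle+\tfrac12\|m\|^2+\tfrac12s\big).$$
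Now use $-\langle m,w\rangle\le(\|m\|^2+\|w\|^2)/2$ and $\|m\|^2\le s$. ∎

### A.2. Proof of Theorem 1

Let $i=k-1$. Both laws of $(Y_i,Z_i)$ are mixtures over $x_0\sim q_0$ of product measures. The first factors agree, and the second factors have densities $\varphi(\cdot-W_i)$ and $\varphi$. The JSD of these products is $J(\|W_i\|^2)$. Convexity gives $\xi\le\mathbb EJ(S)$, with equality for deterministic data.

The number $J(s)$ is the mutual information between a uniform sign $\zeta$ and $\sqrt s\,\zeta/2+N$, with $N$ standard Gaussian. It is nondecreasing in $s$ by data processing. It is at most $\log2$, and at most the Gaussian capacity $\frac12\log(1+s/4)\le s/8$. The lower bound follows from (1), since the two Gaussians have total variation distance $\Pr(|N|\le\sqrt s/2)$.

For $\|x_0\|\le\sqrt d$, the maximum is attained by a deterministic vector of length $\sqrt d$ in $E_i$. ∎

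### A.3. Details on the Path Likelihood Ratio

Let $\mu_{i,y}$ be the law of $W_i$ given $Y_i=y$ under $Q$, defined for every $y$ by Bayes' formula. The noise $N_i$ is independent of $(x_0,Y_i)$. Hence $Z_i$ has conditional density $\ell_{\mu_{i,y}}\varphi$ given $Y_i=y$. Put
$$\ell_i=\ell_{\mu_{i,Y_i}}(Z_i)\in(0,\infty),\qquad R=\prod_{i\in I}\ell_i^{-1}.$$

Let $\hat Q$ be the reverse chain that uses the exact kernels at the steps in $I$ and $p_\theta$ elsewhere. Comparing kernels and using the chain rule,
$$dP=R\,dQ,\qquad d\hat P=R\,d\hat Q,\qquad\mathrm{KL}(Q\|\hat Q)=\mathcal L,\qquad\mathrm{KL}(Q\|P)\le\tfrac12\mathbb ES.\tag{A1}$$
The last inequality uses convexity and $\mathrm{KL}(\varphi_w\|\varphi)=\|w\|^2/2$. In particular,
$$h:=\frac{dp_0}{dq_0}=\mathbb E[R\mid x_0].$$

When $\mathbb ES<\infty$, let $m_i$ and $s_i$ be the mean and second moment of $\mu_{i,Y_i}$, for $i\in I$. They are finite for every value of $Y_i$, because the Gaussian likelihood is bounded and positive. Set
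$$B=\sum_{i\in I}s_i,\qquad U=\tfrac12(S+3B),\qquad g(u)=\min(u,1)^2,\qquad\Delta=\mathbb E\min(S,S^2).$$

**Lemma 1.** *Almost surely, $h\ge e^{-S/4}$. If $\mathbb ES<\infty$, then also $\mathbb E[Re^{-U}\mid x_0]\le1$.*

*Proof.* Let $\mathcal G_i$ be generated by $x_0$ and all noises of the components $j>i$. Then $Y_i$ and all pairs $(Y_j,Z_j)$ with $j>i$ are $\mathcal G_i$-measurable, while $N_i$ is independent of $\mathcal G_i$. Thus $\mathbb E[\ell_i^{-1}\mid\mathcal G_i]=h_{\mu_{i,Y_i}}(W_i)$. Proposition 1 gives
$$\mathbb E[\ell_i^{-1}\mid\mathcal G_i]\ge e^{-\|W_i\|^2/4},\qquad\mathbb E\big[\ell_i^{-1}e^{-(\|W_i\|^2+3s_i)/2}\mid\mathcal G_i\big]\le1.$$
In either product over $I$, condition first on $\mathcal G_i$ for the smallest index $i$. All other factors are $\mathcal G_i$-measurable, and the bound on this factor depends only on $x_0$. Repeating in increasing order of $i$ proves both claims. ∎

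**Lemma 2.** *If $\mathbb ES<\infty$, then $\mathbb Eg(B)\le8\Delta$.*

*Proof.* We use the $L^2$ case of the convexity inequality of [15], and include its short proof. Let $\mathcal F_i$ be generated by $Y_i$ and all later states of the forward chain, so that $\mathcal F_K\subseteq\dots\subseteq\mathcal F_0$. By the Markov property, $s_i=\mathbb E[\|W_i\|^2\mid\mathcal F_i]$.

Let $s_i'=\mathbb E[\|W_i\|^2\mathbf 1_{S\le1}\mid\mathcal F_i]$ and $B'=\sum_is_i'$, with all sums over $I$. Since $\sum_{j\ge i}s_j'$ is $\mathcal F_i$-measurable,
$$\mathbb EB'^2\le2\sum_i\mathbb E\Big[s_i'\sum_{j\ge i}s_j'\Big]=2\sum_i\mathbb E\Big[\|W_i\|^2\mathbf 1_{S\le1}\sum_{j\ge i}s_j'\Big]\le2\,\mathbb E[S\mathbf 1_{S\le1}B'].$$
As $B'$ is bounded, Cauchy–Schwarz gives $\mathbb EB'^2\le4\,\mathbb E[S^2\mathbf 1_{S\le1}]$. The remainder $B''=B-B'\ge0$ has mean $\mathbb E[S\mathbf 1_{S>1}]$. Finally, $g(B)\le2B'^2+2B''$. ∎

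The next lemma bounds a probability under the sampler by an expectation under the chain without injections. Stopping a likelihood ratio for this purpose is a device from contiguity theory [16, Ch. V].

**Lemma 3.** *If $\mathbb ES<\infty$, then for all kernels $p_\theta$,*
$$\hat P(R>e)\le577e\;\mathbb E_{\hat Q}\,g(B).$$
*In particular, $P(R>e)\le C\Delta$.*

*Proof.* Relabel the injections $j=1,\dots,n$ in the order in which the sampler performs them. Let $\mathcal F_j$ be the sampler's history just before $Z_j$ is drawn. Put $R_j=\prod_{l\le j}\ell_l^{-1}$ and $B_j=\sum_{l\le j}s_l$. Then:

- $m_j$, $B_j$ and $R_{j-1}$ are $\mathcal F_j$-measurable;
- on $\mathcal F_j$, we have $d\hat P=R_{j-1}\,d\hat Q$;
- under $\hat P$, the variable $Z_j$ is standard Gaussian and independent of $\mathcal F_j$.

Let $\tau$ be the first $j$ with $R_j>e$, or $n$ if there is none. The event $\{\tau\ge j\}$ belongs to $\mathcal F_j$, and $R_{j-1}\le e$ on it. Since $g$ is nondecreasing,
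$$\mathbb E_{\hat P}\,g(B_\tau)=\sum_j\mathbb E_{\hat P}\big[\mathbf 1_{\tau\ge j}\big(g(B_j)-g(B_{j-1})\big)\big]\le e\,\mathbb E_{\hat Q}\,g(B).\tag{A2}$$

Define
$$M=\sum_j\mathbf 1_{\{\tau\ge j,\,B_j\le1\}}\langle m_j,Z_j\rangle,\qquad V=\sum_j\mathbf 1_{\{\tau\ge j,\,B_j\le1\}}\|m_j\|^2\le\min(B_\tau,1).$$
Under $\hat P$, each increment of $M$ is conditionally centered Gaussian. Its conditional variance is the corresponding increment of $V$, which is at most $1$, so all moments of $M$ are finite.

The polynomial $F(x,v)=x^4-6x^2v+3v^2$ satisfies $\mathbb EF(x+\sqrt aN,v+a)=F(x,v)$ for a standard Gaussian $N$. Applying this at each step gives $\mathbb E_{\hat P}F(M,V)=0$. Hence $\mathbb E_{\hat P}M^4\le6\,\mathbb E_{\hat P}[M^2V]$, and Cauchy–Schwarz yields
$$\mathbb E_{\hat P}M^4\le36\,\mathbb E_{\hat P}V^2\le36\,\mathbb E_{\hat P}\,g(B_\tau).$$

On $\{R>e,\ B_\tau\le1\}$, inequality (7) gives $1<\log R_\tau\le-M+B_\tau/2$, so $M<-1/2$. Therefore
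$$\hat P(R>e)\le\hat P(B_\tau>1)+16\,\mathbb E_{\hat P}M^4\le577\,\mathbb E_{\hat P}\,g(B_\tau).$$
Now apply (A2). For the last claim, take $p_\theta$ exact and use Lemma 2. ∎

### A.4. Proof of Theorem 2

**Part (c).** This follows from Lemma 1 and $\mathrm{TV}(q_0,p_0)=\mathbb E(1-h)_+$.

**Part (b).** We may assume $\Delta<\infty$, which is equivalent to $\mathbb ES<\infty$. Since $\mathbb Eh=1$,
$$\mathrm{KL}(q_0\|p_0)=\mathbb E[h-1-\log h].$$
On $\{h\le1\}$, put $u=-\log h\in[0,S/4]$. There the integrand is
$$e^{-u}-1+u\le\min(u,u^2/2)\le\min(S,S^2).$$

For the other region, Lemma 1 gives
$$h-1\le\mathbb E[R(1-e^{-U})\mid x_0]\le\underbrace{e\,\mathbb E[\min(U,1)\mid x_0]}_{\alpha}+\underbrace{\mathbb E[R\mathbf 1_{R>e}\mid x_0]}_{\beta}.$$
On $[0,\infty)$, the function $u-\log(1+u)$ is increasing, 1-Lipschitz and at most $u^2/2$. On $\{h>1\}$ the integrand is therefore at most $\alpha^2/2+\beta$.

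We have $\min(U,1)\le\min(S,1)+\frac32\min(B,1)$. Jensen's inequality and Lemma 2 then give $\mathbb E\alpha^2\le C\Delta$. Lemma 3 gives $\mathbb E\beta=P(R>e)\le C\Delta$. This proves (b).

**Part (a).** Assume $\mathcal L<\infty$. We first treat $\Delta<\infty$. By (A1),
$$H^2(P,\hat P)=\int R\,\big(\sqrt{dQ}-\sqrt{d\hat Q}\big)^2\le eH^2(Q,\hat Q)+P(R>e)+\hat P(R>e).$$
Here $H^2(Q,\hat Q)\le\mathcal L$. By (2) and Lemma 2, $\mathbb E_{\hat Q}\,g(B)\le16\Delta+2\mathcal L$. Lemma 3 now gives $H^2(P,\hat P)\le C(\mathcal L+\Delta)$. Combining this with (b), data processing and the triangle inequality,
$$H^2(q_0,\hat p_0)\le2\,\mathrm{KL}(q_0\|p_0)+2H^2(P,\hat P)\le C(\mathcal L+\Delta).\tag{A3}$$

Now let the data law be arbitrary. Put $G=\{S\le1\}$ and $\delta=Q(G^c)\le\mathbb Eg(S)$. If $\delta>1/2$, the claim follows from $H^2\le2$. Otherwise, let $q_0'=q_0(\cdot\mid G)$, whose forward path law is $Q'=Q(\cdot\mid G)$.

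The law $\hat p_0$ is determined by the kernels $p_\theta$ and the injections. We may therefore apply (A3) to the data law $q_0'$ and the same sampler. Denote the corresponding quantities by $\mathcal L'$ and $\Delta'$. Then $\Delta'=\mathbb E[S^2\mid G]\le2\,\mathbb Eg(S)$.

To bound $\mathcal L'$, keep $\hat Q$ as defined for $q_0$. In the chain rule for $\mathrm{KL}(Q'\|\hat Q)$, the transitions other than injections contribute $\mathcal L'$, and the remaining terms are nonnegative. Thus
$$\mathcal L'\le\mathrm{KL}(Q'\|\hat Q)=-\log(1-\delta)+\frac1{1-\delta}\,\mathbb E\Big[\mathbf 1_G\log\frac{dQ}{d\hat Q}\Big].$$
From $t\log t\ge t-1$ and (2),
$$\mathbb E\Big[\mathbf 1_{G^c}\log\frac{dQ}{d\hat Q}\Big]\ge\delta-\hat Q(G^c)\ge-\delta-2\mathcal L.$$
The expectation over $G$ is consequently at most $3\mathcal L+\delta$, so $\mathcal L'\le6\mathcal L+4\delta$. Since $H^2(q_0,q_0')\le2\delta$, we conclude that
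$$H^2(q_0,\hat p_0)\le4\delta+2H^2(q_0',\hat p_0)\le C\big(\mathcal L+\mathbb Eg(S)\big).$$

**Part (d).** Let $t$ be the density, with respect to $Q$, of the absolutely continuous part of $\hat Q$. Put $F=(1-t)_+\in[0,1]$. By (A1) and (1),
$$\mathrm{TV}(P,\hat P)=\mathbb E[RF],\qquad\mathbb EF=\mathrm{TV}(Q,\hat Q)\le\sqrt{\mathcal L/2},\qquad\mathbb E(\sqrt R-1)^2\le\tfrac12\mathbb ES.$$
Since $F^2/2\le t-1-\log t$ and $\mathbb Et\le1$, we also have $\mathbb EF^2\le2\mathcal L$. Expand $R=1+2(\sqrt R-1)+(\sqrt R-1)^2$ and apply Cauchy–Schwarz:
$$\mathrm{TV}(p_0,\hat p_0)\le\mathbb E[RF]\le\sqrt{\mathcal L/2}+2\sqrt{\mathcal L\,\mathbb ES}+\tfrac12\mathbb ES.$$
Adding the bound in (c) finishes the proof. ∎

### A.5. Proof of Theorem 3

We may assume $A\le1$, since JSD is at most $\log2$.

Let $\mu$ be supported in the centered ball of radius $a\le1$. Let $m$ be its mean, and put $\gamma(w)=\langle m,w-m\rangle$. Hoeffding's lemma gives $\psi_\mu(\eta)\le\langle m,\eta\rangle+a^2\|\eta\|^2/2$. For $\|w\|\le a$, take $\eta=w-2m$ in (6):
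$$h_\mu(w)\ge e^{-\gamma(w)-9a^4/2}\ge1-\gamma(w)-\tfrac92a^4.$$
The function $h_\mu-1+\gamma+\frac92a^4$ is thus nonnegative, and its $\mu$-mean is $\frac92a^4$. Hence
$$\int|h_\mu-1+\gamma|\,d\mu\le9a^4.\tag{A4}$$

On the ball, $|\gamma|\le2a^2$, and Proposition 1 gives $e^{-a^2/4}\le h_\mu\le e^{2a^2}$. Factoring the difference of squares and using (A4),
$$\int(h_\mu-1)^2d\mu=\int\gamma^2d\mu+O(a^6).$$
The JSD integrand at density ratio $t$ is $\frac t2\log\frac{2t}{1+t}+\frac12\log\frac2{1+t}$. On $[e^{-1/4},e^2]$ it equals $(t-1)^2/8+O(|t-1|^3)$. Therefore
$$\mathrm{JSD}(\mu,h_\mu\mu)=\frac18\int\gamma^2d\mu+O(a^6),\qquad\int\gamma^2d\mu\le\|m\|^2(a^2-\|m\|^2)\le\frac{a^4}4.\tag{A5}$$

Label the injections $j=1,\dots,n$ in sampling order, and put $a_j=\varepsilon_jb_j$. Let $p^{(j)}$ be the output law when the first $j$ injections are performed and every other transition is exact. Then $p^{(0)}=q_0$ and $p^{(n)}=p_0$.

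The chains defining $p^{(j-1)}$ and $p^{(j)}$ give $Y_j$ the same law. By Bayes' formula, their outputs given $Y_j=y$ have laws
$$q(dx_0\mid y)\qquad\text{and}\qquad h_{\mu_{j,y}}(W_j)\,q(dx_0\mid y).$$
Convexity and (A5) give $\mathrm{JSD}(p^{(j-1)},p^{(j)})\le a_j^4(1+CA)/32$. Take square roots, sum over $j$ with the triangle inequality, and use $\sum_ja_j^2=A$. ∎

### A.6. Proof of Theorem 4

The upper bounds come from Theorems 2 and 3. Fix unit vectors $\mathbf e\in E_i$ and $\mathbf e'\in E_K$. Let $\zeta$ be a random sign with $\Pr(\zeta=1)=\rho:=\frac12+\frac{\sqrt2}4$, so that $\mathbb E\zeta=1/\sqrt2$.

**Part (b).** Take $x_0=\zeta\sqrt d\,\mathbf e$. Then $Y_i$ is independent of the data, so $dp_0/dq_0=h_\mu(W_i)$, where $\mu$ is the law of $W_i$. Here $a^2=A$ and $\int\gamma^2d\mu=A^2/4$. The claim follows from (A5).

**Part (c).** Let $x_0$ equal $0$ or $(a/\varepsilon_i)\mathbf e$ with equal probability. Then $\mathbb ES=a^2/2$ and $|\gamma|=a^2/4$. By (A4), $\mathrm{TV}(q_0,p_0)=a^2/8+O(a^4)$. Thus $\mathrm{TV}(q_0,p_0)/\mathbb ES\to1/4$ as $a\to0$. A smaller constant in the density bound would imply the same smaller constant in the total variation bound, so both are optimal.

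**Part (a).** Draw $s\sim\nu$ independently of $\zeta$. For a positive integer $n$, take
$$x_0=\varepsilon_i^{-1}\zeta\sqrt s\,\mathbf e+ns\,\mathbf e'.$$
Then $S=s$. Use the same forward noises for all $n$. A rescaled coordinate of $Y_i$ equals $\hat s_n=s+N'/n$ for a fixed Gaussian variable $N'$. The posterior law $\nu_n$ of $s$ given $Y_i$ therefore satisfies
$$\mathbb E\int\min(|s'-s|,1)\,\nu_n(ds')\le2\,\mathbb E\min(|\hat s_n-s|,1)\to0.$$
Along a subsequence, $\nu_n$ converges weakly to the point mass at $s$, almost surely. The sign $\zeta$ is independent of $(s,Y_i)$. So the posterior law $\mu_n$ of $w=\zeta\sqrt s$ converges weakly to the law with masses $\rho$ and $1-\rho$ at $\sqrt s$ and $-\sqrt s$.

For bounded continuous $F$ and an independent standard Gaussian $N$,
$$\mathbb E_{p_0}F(w)=\mathbb E\,\frac{\int F(w')e^{w'N-w'^2/2}\mu_n(dw')}{\int e^{w'N-w'^2/2}\mu_n(dw')}.$$
For fixed $N$, both integrands are bounded and continuous, and the denominator has a positive limit. The ratio is bounded by $\sup|F|$. By dominated convergence, the generated $w$ converges in law to $\zeta'\sqrt s$, where $\zeta'$ is a sign with
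$$\Pr(\zeta'=1\mid s)=\rho(s):=\mathbb E_N\frac{\rho e^{\sqrt sN}}{\rho e^{\sqrt sN}+(1-\rho)e^{-\sqrt sN}}=\frac12+\mathbb E_N\frac{\sqrt2}{3+\cosh(2\sqrt sN)}.$$
The last equality follows by averaging over $\pm N$ and using $\rho/(1-\rho)=3+2\sqrt2$.

The difference $\rho-\rho(s)$ is increasing in $s$ and is asymptotic to $\sqrt2\,s/8$ as $s\to0$. Hence $\rho-\rho(s)\ge c\min(s,1)$. The value of $w$ determines $s$, and it determines the sign when $s>0$. Data processing, lower semicontinuity and (1) give, along the subsequence,
$$\liminf_n\mathrm{JSD}(q_0,p_0)\ge\int\mathrm{JSD}\big(\mathrm{Ber}(\rho),\mathrm{Ber}(\rho(s))\big)\,\nu(ds)\ge\frac12\int(\rho-\rho(s))^2\,\nu(ds)\ge c\int\min(s,1)^2\,\nu(ds).$$
This proves (a). ∎
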